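\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tran}{^{\mathrm{T}}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Coordination of Systems of Systems from Logarithmically Many Pieces of the Local Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In model predictive control of a system of systems based on parametric optimization, a coordinator minimizes a sum of $M$ univariate convex piecewise quadratic functions under $m$ linear constraints. For fixed $m$ this is known to take time linear in the total number of pieces, $N_1+\dots+N_M$. This paper shows that the complexity is governed instead by $L=\sum_i\lceil\log_2(N_i+1)\rceil$, which can be exponentially smaller.

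An exact optimizer is found after reading an expected $O(mL)$ pieces, and $\Omega(L)$ pieces must be read even when $m=1$. For every fixed $m$ the problem is solved in expected time $O(L\log^4(2L))$, where the exponent does not depend on $m$. The bounds are independent of the numerical data and require neither strict convexity nor nondegeneracy.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{ower} grids, heating networks and production sites are made of many locally controlled units that share a few resources. Model predictive control (MPC) of such a system of systems calls for the solution of a large optimization problem in every sampling period. Much of this work can be done off-line, since the optimal cost of a constrained linear unit is a convex piecewise quadratic function of its parameters \cite{Bemporad}. The price is that this function may have a very large number of pieces.

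Novoselnik, Spudi\'c and Baoti\'c \cite{NSB} study $M$ subsystems with scalar coordination parameters and $m$ coupling constraints. Their coordinator receives a value function with $N_i$ pieces from subsystem $i$ and turns each piece into a variable of a continuous quadratic knapsack problem. Their main result \cite[Prop.~2]{NSB} solves this problem, for fixed $m$, in time $O(n)$, where $n=\sum_iN_i$. Linear-time algorithms for such problems go back to Brucker \cite{Brucker} for $m=1$ and to Megiddo and Tamir \cite{MT} for fixed $m$, the latter through multidimensional search \cite{Megiddo}. All of them read every piece, as do the recent strongly polynomial algorithms for linear programming (see \cite{LTF}).

The pieces of a value function are ordered, however, so it may not be necessary to read them all. For one constraint $\sum_ix_i=c$ and linear pieces of unit length, the problem is selection from sorted lists, which Frederickson and Johnson \cite{FJ} solve in time $O(M\log(2n/M))$. For several constraints the standard exact tool is multidimensional parametric search \cite{NPT}, which nests one search per constraint. For instance, with piecewise linear costs of $N$ pieces each, the theorem of Cslovjecsek et al.\ \cite[Thm.~1]{CEHRW} gives time $2^{O(m^2)}M(\log N\log M)^{m+1}$. Proximity scaling \cite{HS} and the decomposition method of Dong et al.\ \cite{Dong} avoid this nesting, but their bounds depend on the required accuracy and on the numerical data. To our knowledge, no exact method was known that reads $O(M\log N)$ pieces for an arbitrary fixed $m$.

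Put $L=\sum_i\lceil\log_2(N_i+1)\rceil$, and let $O_m(\cdot)$ hide factors that depend only on $m$. The paper makes the following contributions.
\begin{itemize}
\item An exact optimizer can be found by reading at most $42mL$ pieces in expectation (Theorem~\ref{th:queries}). For all $M\ge2$ and all $N_1,\dots,N_M$, at least $L/16$ are necessary (Theorem~\ref{th:lower}). The query complexity is therefore $\Theta(L)$ for every fixed $m$.
\item The problem can be solved in expected time $O_m(L\log^4(2L))$ (Theorem~\ref{th:time}). Thus the factor $N$ in \cite{NSB,MT}, and the factor $\log^{m+1}N$ of parametric search, are reduced to a single $\log N$, up to logarithms of $M$ and of $\log N$.
\item A sharper form of parametric search gives deterministic time $O_m(M\log^{m+1}(2n/M))$ (Proposition~\ref{pr:det}). This is always $O_m(n)$, and it is $o(n)$ whenever $n/M\to\infty$. This result also extends to vector coordination parameters.
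\end{itemize}

The first two upper bounds rest on one inequality. Each unread part of a marginal cost curve is replaced by a step at its midpoint. At a solution of the resulting problem, apart from at most $m$ parts that are handled directly, those parts that contain the \emph{true} optimal price carry at least half of a suitable weight. Random refinement therefore makes progress towards the true solution, although the algorithm cannot tell which refinements were useful. Counting progress against a hidden certificate is in the spirit of Clarkson's algorithm \cite{Clarkson}, and refining local approximations only where needed is also the theme of \cite{Dong}.

Section~\ref{sec:setup} states the problem. Section~\ref{sec:method} proves the inequality and the query bound, and Section~\ref{sec:fast} proves the time bounds. The example in Section~\ref{sec:example} gives the lower bound, and Section~\ref{sec:conclusion} concludes. Two auxiliary lemmas are proved in the Appendix.

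\section{Problem Setup}
\label{sec:setup}

\subsection*{Coordination problem}

Once the local states are measured, the on-line problem of \cite{NSB} is
\begin{equation}
\label{eq:problem}
\begin{aligned}
\min_x\quad&F(x)=\textstyle\sum_{i=1}^MJ_i(x_i),\\
\text{s.t.}\quad&Bx=c,\quad I_{i,0}\le x_i\le I_{i,N_i},\ i=1,\dots,M.
\end{aligned}
\end{equation}
Here $x_i$ is the coordination parameter of subsystem $i$ and $B=[B_1,\dots,B_M]\in\RR^{m\times M}$. The function $J_i$ is convex and continuous, and its $r$-th \emph{piece}, $r=1,\dots,N_i$, is
\[
J_i(x_i)=\tfrac12h_{i,r}x_i^2+f_{i,r}x_i+g_{i,r},\quad x_i\in[I_{i,r-1},I_{i,r}],
\]
with $h_{i,r}\ge0$ and $I_{i,r-1}<I_{i,r}$. The parameter $L$ satisfies $M\le L\le M\log_2(2n/M)$.

\subsection*{Model of computation}

The coordinator knows $B$, $c$ and the numbers $N_i$. A \emph{query} $(i,r)$ returns the endpoints and coefficients of piece $r$ of $J_i$. Queries, arithmetic operations, comparisons and draws of a uniform number in $[0,1]$ take unit time. All algorithms below always return an exact optimizer, and expectations refer only to their own random choices.

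\begin{remark}
If the functions $J_i$ are stored in arrays, a query is a memory access. If they stay with the subsystems, it is a request, so less data is sent than in \cite{NSB} but in more rounds. As in \cite[Prop.~2]{NSB}, the local work of forming $J_i$ is not counted.
\end{remark}

\begin{assumption}
Problem \eqref{eq:problem} is feasible and all $B_i\ne0$.
\end{assumption}

No generality is lost. Feasibility depends only on the $2M$ interval ends and can be tested in time $O_m(M)$ \cite{MT}. A subsystem with $B_i=0$ is optimized separately by binary search.

\subsection*{Optimality conditions}

Let $\Gamma_i\subset\RR^2$ be the graph of the subdifferential of $J_i$, taken as $+\infty$ outside its interval. Piece $r$ contributes two \emph{vertices} $(z,h_{i,r}z+f_{i,r})$, with $z=I_{i,r-1}$ and $z=I_{i,r}$. The curve $\Gamma_i$ is the polygonal chain through these $2N_i$ vertices, some of which may coincide, with a vertical ray at each end. Both coordinates are nondecreasing along it.

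Since the constraints are linear, $x$ is optimal if and only if $Bx=c$ and, for some $\lambda\in\RR^m$,
\begin{equation}
\label{eq:kkt}
(x_i,B_i\tran\lambda)\in\Gamma_i,\quad i=1,\dots,M.
\end{equation}
For the analysis we fix one such pair $(x^\star,\lambda^\star)$ and put $y_i^\star=B_i\tran\lambda^\star$.

\section{Solution Method}
\label{sec:method}

\subsection{Surrogate problem}

An \emph{arc} is the part of $\Gamma_i$ between two vertices $(x^-,y^-)$ and $(x^+,y^+)$ with indices $a<b$. It is \emph{resolved} if $b=a+1$, or $x^-=x^+$, or $y^-=y^+$. A resolved arc is the segment between its ends. An unresolved arc can be \emph{split} in two at the vertex $\lfloor(a+b)/2\rfloor$, with one query.

Starting from the arc between the first and the last vertex, repeated splitting defines a binary tree for each subsystem. Only arcs of these trees are considered. An unresolved arc of $\Gamma_i$ is \emph{critical} if $y^-\le y_i^\star\le y^+$.

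\begin{lemma}
\label{lem:count}
There are at most $4L$ critical arcs.
\end{lemma}
\begin{proof}
Let $l=\lceil\log_2(N_i+1)\rceil$. The root has fewer than $2^{l+1}$ edges, so unresolved arcs occur at no more than $l+1\le2l$ depths. At one depth their intervals $[y^-,y^+]$ have positive length and disjoint interiors. At most two of them contain $y_i^\star$.
\end{proof}

The algorithms first read the ends of all roots, with at most $2M$ queries. Afterwards they only split arcs. The \emph{current arcs} are the leaves of the explored parts of the trees, and their ends are the \emph{known vertices}.

Replace each unresolved current arc by the staircase
\[
(x^-,y^-)\to(\bar x,y^-)\to(\bar x,y^+)\to(x^+,y^+),
\]
where $\bar x=(x^-+x^+)/2$. The resulting curve $\hat\Gamma_i$ is the subdifferential graph of a convex piecewise quadratic function $\hat J_i$ with the same domain as $J_i$. The \emph{surrogate problem} is \eqref{eq:problem} with the costs $\hat J_i$. It is feasible and, up to additive constants, fully known.

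A point of $\hat\Gamma_i$ is \emph{central} if it lies on the closed vertical segment of a staircase. It is \emph{lateral} if it lies in the relative interior of a horizontal segment of a staircase. In both cases it belongs to a unique unresolved current arc. All other points are \emph{exact}, and they lie on $\Gamma_i$. With a central point of $\hat\Gamma_i$ we associate the nonzero vector
\begin{equation}
\label{eq:w}
w_i=\tfrac12(x^+-x^-)B_i.
\end{equation}

\begin{lemma}
\label{lem:half}
Let $P_i=(x_i,B_i\tran\lambda)\in\hat\Gamma_i$ for all $i$. Suppose that some $P_i$ is not exact, that no lateral $P_i$ has a critical arc, and that
\begin{equation}
\label{eq:sign}
(Bx-c)\tran(\lambda^\star-\lambda)\ge0.
\end{equation}
Then some $P_i$ is central, and with $a_i=|w_i\tran(\lambda^\star-\lambda)|$,
\begin{equation}
\label{eq:half}
\sum_{\substack{P_i\text{ central,}\\\text{arc critical}}}a_i\ \ge\ \frac12\sum_{P_i\text{ central}}a_i.
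\end{equation}
Moreover, the arc of a central point with $a_i=0$ is critical.
\end{lemma}
\begin{proof}
Put $y_i=B_i\tran\lambda$ and $e_i=(x_i-x_i^\star)(y_i^\star-y_i)$. Since $Bx^\star=c$, the left side of \eqref{eq:sign} is $\sum_ie_i$. If $P_i$ is exact, then $e_i\le0$ by monotonicity of $\Gamma_i$.

Otherwise $x^-<x_i<x^+$ and $y^-\le y_i\le y^+$. If the arc is not critical, then either $y_i^\star>y^+$ and $x_i^\star\ge x^+$, or $y_i^\star<y^-$ and $x_i^\star\le x^-$. Hence $e_i<0$, and $e_i\le-a_i$ if $P_i$ is central. In particular, the sum would be negative if no point were central.

For any central point, $y_i^\star>y_i$ implies $x_i^\star\ge x^-$, and $y_i^\star<y_i$ implies $x_i^\star\le x^+$. Hence $e_i\le a_i$. Adding these bounds gives \eqref{eq:half}. Finally, $a_i=0$ means $y_i^\star=y_i\in[y^-,y^+]$.
\end{proof}

\subsection{Choice of the arcs to split}

The direction $\lambda^\star-\lambda$ is unknown. We therefore use one distribution $\pi$ on the central points such that
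\begin{equation}
\label{eq:pi}
|w_i\tran\delta|\le2m\,\pi_i\textstyle\sum_j|w_j\tran\delta|\quad\text{for all }i\text{ and all }\delta\in\RR^m.
\end{equation}
Distributions of this kind are standard in $\ell_1$ regression \cite{Dasgupta}.

To construct one, let $V$ be the space of all vectors $(w_i\tran\delta)_i$, of dimension $\rho\le m$. Choose a basis $u_1,\dots,u_\rho$ in the $\ell_1$ unit ball of $V$ such that no exchange of one member for another vector of the ball more than doubles the absolute determinant. This is an approximate barycentric spanner \cite{AK}, and it is found by solving linear programs. By Cramer's rule, every $v\in V$ has coordinates of size at most $2\|v\|_1$ in this basis. Thus $|v_i|\le2\|v\|_1\sum_j|u_{j,i}|$. Since $\sum_{i,j}|u_{j,i}|\le m$, taking $\pi_i$ proportional to $\sum_j|u_{j,i}|$ gives \eqref{eq:pi}.

An optimal pair $(x,\lambda)$ of the surrogate can be chosen with at most $m$ lateral points. If there are more, their columns $B_i$ are linearly dependent. Move their coordinates $x_i$ along a dependence until one point reaches an end of its horizontal segment. This preserves the optimality conditions and lowers the number of lateral points.

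\begin{algorithm}[t]
\caption{Coordination with few queries}
\label{alg:queries}
\begin{algorithmic}[1]
\Loop
\State Find an optimal pair $(x,\lambda)$ of the surrogate with at most $m$ lateral points $(x_i,B_i\tran\lambda)$.
\State If all points are exact, \Return $x$.
\State If there are central points, draw $4m$ of them independently from $\pi$.
\State Split the arcs of the drawn and of the lateral points.
\EndLoop
\end{algorithmic}
\end{algorithm}

These steps make up Alg.~\ref{alg:queries}.

\begin{theorem}
\label{th:queries}
For every $m$, Alg.~\ref{alg:queries} returns an optimizer of \eqref{eq:problem}. Its expected number of queries is at most $2M+40mL\le42mL$.
\end{theorem}
\begin{proof}
Every pass that does not return splits an arc, so the algorithm terminates. The output satisfies $Bx=c$ and \eqref{eq:kkt}.

Consider a pass that does not return. If a lateral point has a critical arc, that arc is split. Otherwise Lemma~\ref{lem:half} applies, because $Bx=c$. By \eqref{eq:half} and \eqref{eq:pi}, each draw hits a critical arc with probability at least $1/(4m)$. If all $a_i$ vanish, it does so with certainty. Given the past, the pass thus splits a critical arc with probability at least $1-(1-1/(4m))^{4m}>1/2$.

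No arc is split twice, so by Lemma~\ref{lem:count} the expected number of such passes is at most $8L$. Each makes at most $5m$ queries.
\end{proof}

\section{Efficient Coordination Algorithm}
\label{sec:fast}

Alg.~\ref{alg:queries} solves a whole surrogate problem in each pass, which is too slow. Lemma~\ref{lem:half}, however, needs only the inequality \eqref{eq:sign}. This section shows how to produce pairs that satisfy it at polylogarithmic amortized cost.

\subsection{Cells, cuts and covers}

A \emph{cell} is a nonempty subset of $\RR^m$ given by at most $m$ linear equations and at most $m+1$ strict linear inequalities. It is convex and relatively open. A hyperplane \emph{crosses} a cell if it meets the cell without containing it. A vertex of $\Gamma_i$ with ordinate $y$ crosses a cell if the hyperplane $B_i\tran\lambda=y$ does.

By Lemma~\ref{lem:cutting} in the Appendix, a cell crossed by $k$ known vertices can be divided, in time $O_m(k+1)$, into at most $q=q(m)$ cells that are each crossed by at most $k/4$ of them. We call this \emph{partitioning} the cell. The parts of the same dimension as the cell are its \emph{chambers}, and the other parts are its \emph{walls}.

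Call $(x,\lambda)$ a \emph{response pair} of a problem if $x$ minimizes $F(x)-\lambda\tran Bx$ over the domain of its cost $F$. The \emph{cut} of the pair is the affine function
\[
\ell(\mu)=(Bx-c)\tran(\mu-\lambda).
\]
For a finite set $C$ of cuts, let $K(C)$ be the convex set on which all of them are negative. The set $C$ \emph{covers} a cell $\sigma$ if $K(C)\cap\sigma=\emptyset$.

\begin{lemma}
\label{lem:covers}
Let $F$ be convex and continuous on a compact convex domain that meets $\{Bx=c\}$.
\begin{itemize}
\item[i)] Let $x(\cdot)$ be affine, and let $(x(\lambda),\lambda)$ be a response pair for all $\lambda$ in a cell $\tau$. From the coefficients of $Bx(\cdot)$ one can find, in time $O_m(1)$, a point $\lambda_0$ in the closure of $\tau$ such that $(x(\lambda_0),\lambda_0)$ is a response pair whose cut covers $\tau$.
\item[ii)] If affine functions $\ell_j$ cover $\RR^m$, some convex combination $\sum_j\alpha_j\ell_j$ is a nonnegative constant. If they are the cuts of response pairs $(x^j,\lambda^j)$, then $\sum_j\alpha_jx^j$ minimizes $F$ subject to $Bx=c$.
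\item[iii)] If $C$ covers every wall of a partition of $\sigma$, then $K(C)\cap\sigma$ is contained in one chamber.
\end{itemize}
\end{lemma}
\begin{proof}
Let $F^\star$ be the optimal value.

i) The convex function $\phi(\lambda)=\max_x[\lambda\tran(Bx-c)-F(x)]$ is at least $-F^\star$. By continuity, $(x(\lambda),\lambda)$ is a response pair on the closure of $\tau$, so $Bx(\lambda)-c$ is a subgradient of $\phi$ there. Integration along segments shows that $\phi$ is quadratic on this polyhedron and known up to a constant. A convex quadratic that is bounded below on a polyhedron attains its minimum. A minimizer $\lambda_0$ is found from a problem of size $O_m(1)$, and its first-order condition says that the cut is nonnegative on $\tau$.

ii) The first claim is Motzkin's transposition theorem. It gives $B\sum_j\alpha_jx^j=c$. Comparing $x^j$ with an optimizer gives $F(x^j)+\ell_j(0)\le F^\star$. By convexity, $F(\sum_j\alpha_jx^j)\le F^\star-\sum_j\alpha_j\ell_j(0)\le F^\star$.

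iii) The set $K(C)\cap\sigma$ is connected and lies in the union of the chambers, which are disjoint and open in the affine hull of $\sigma$.
\end{proof}

By Helly's theorem, every cover of a cell contains a cover with at most $m+1$ cuts. Passing to such a subset is called \emph{reducing} the cover. It takes time $O_m(1)$ when the cover has $O_m(1)$ cuts.

\subsection{A single cover}

The half-open ranges $[y^-,y^+)$ of the current arcs and the two rays of $\Gamma_i$ partition $\RR$. The arc or ray whose range contains $B_i\tran\lambda$ is \emph{active} at $\lambda$. If it is an unresolved arc, let $\hat x_i(\lambda)$ be its midpoint $\bar x$. Otherwise let $\hat x_i(\lambda)$ be the abscissa of its point with ordinate $B_i\tran\lambda$. Then $(\hat x(\lambda),\lambda)$ is a response pair of the surrogate.

On a cell $\tau$ crossed by no known vertex the active arcs are constant, so $\hat x(\cdot)$ agrees there with an affine map. Lemma~\ref{lem:covers}~i), applied to this map, gives one cut that covers $\tau$. All points of its response pair are central or exact. The cut is called \emph{exact} if none of them is central. It is \emph{misleading} if it is not exact and $\ell(\lambda^\star)\ge0$. An exact cut comes from a response pair of the true problem and has $\ell(\lambda^\star)\le0$, by monotonicity. These attributes refer to the moment at which the cut is created. A cut is stored with $\tau$, $\lambda_0$ and a flag for exactness, but without the vector $x$.

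For an arbitrary cell $\sigma$, the procedure $\textsc{Base}(\sigma)$ has two stages.
\begin{enumerate}
\item \emph{Covering.} If no known vertex crosses $\sigma$, take the single cut just described. Otherwise partition $\sigma$ and apply this stage recursively to all walls. Then apply it to a chamber given by Lemma~\ref{lem:covers}~iii). The cuts obtained cover $\sigma$. Reduce this cover.
\item \emph{Splitting.} For each inexact cut of the final cover, sample its central points by Lemma~\ref{lem:sample} of the Appendix, applied to the vectors \eqref{eq:w}. Then split all sampled arcs and return the cover.
\end{enumerate}
The first stage is deterministic and makes no queries. It is a form of multidimensional search \cite{Megiddo}.

\begin{lemma}
\label{lem:mislead}
In any adaptively chosen sequence of calls of \textsc{Base}, the expected number of calls that return a misleading cut is at most $32mL$.
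\end{lemma}
\begin{proof}
Condition on the history up to the end of the first stage of such a call. Lemma~\ref{lem:half} applies to the misleading cut. If not all $a_i$ vanish, point $i$ is sampled with probability at least $a_i/(4m\sum_ja_j)$. By \eqref{eq:half}, the call then splits at least $1/(8m)$ critical arcs in expectation. If all $a_i$ vanish, it splits at least one. The claim follows from Lemma~\ref{lem:count}.
\end{proof}

\subsection{Many covers}

Lemma~\ref{lem:mislead} suggests producing about $64mL$ covers of $\RR^m$ that come from disjoint sets of calls. One of them is then likely to contain no misleading cut. Alg.~\ref{alg:covers} does this while sharing the expensive partitions among many covers.

The algorithm keeps nested cells $\sigma_s\supseteq\dots\supseteq\sigma_0$. For each level $j\ge1$ it keeps a stock $S_j$ of \emph{fences}, which are sets $G$ of $O_m(1)$ cuts with
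\begin{equation}
\label{eq:fence}
K(G)\cap\sigma_j\subseteq\sigma_{j-1}.
\end{equation}
Cuts made at different times may point to different chambers. Such conflicts are settled by the pairing step of the Boyer--Moore majority algorithm \cite{BM}, which takes linear time.

\begin{algorithm}[t]
\caption{Generation of $2^s$ covers of a cell $\sigma$, $s\ge1$}
\label{alg:covers}
\begin{algorithmic}[1]
\Procedure{Covers}{$\sigma,s$}
\State $\sigma_s\gets\sigma$, $p\gets s$
\For{$2^s$ rounds}
\State Run $\textsc{Build}(j)$ for $j=p,p-1,\dots,1$.
\State $C\gets\textsc{Base}(\sigma_0)$
\For{$j=1,\dots,s$}
\State $G_j\gets$ the first fence in $S_j$
\State $C\gets$ the cover $C\cup G_j$ of $\sigma_j$, reduced
\EndFor
\State Output $C$. Delete each $G_j$ that has a cut in $C$.
\State $p\gets$ the largest $j$ such that $S_j$ is empty or $s2^j$ rounds have been completed since the last $\textsc{Build}(j)$; $p\gets0$ if there is none.
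\EndFor
\EndProcedure
\Procedure{Build}{$j$}\Comment{local to a call of \textsc{Covers}}
\State Partition $\sigma_j$. Run $\textsc{Covers}(\tau,j)$ for each wall $\tau$.
\State For $r=1,\dots,2^j$, let $U_r$ be the union of the $r$-th covers of the walls. Label $U_r$ by a chamber containing $K(U_r)\cap\sigma_j$.
\State Form disjoint pairs of sets $U_r$ with different labels for as long as possible.
\State Let $\sigma_{j-1}$ be the common label of the remaining sets (any chamber if none remain). Pair these sets too.
\State $S_j\gets$ the list of the unions of the $2^{j-1}$ pairs
\EndProcedure
\end{algorithmic}
\end{algorithm}

The current arcs are global, and splits are never undone. Cuts are treated as distinct objects even when they agree as functions. An \emph{operation} is an execution of $\textsc{Build}(j)$, which has level $j$, or of \textsc{Base}, which has level $0$. An operation of level $j$ has \emph{weight} $2^j$. The \emph{span} of $\textsc{Build}(j)$ lasts from its start until the next \textsc{Build} of level at least $j$ in the same call of \textsc{Covers}, or until that call ends.

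\begin{lemma}
\label{lem:weight}
The call $\textsc{Covers}(\sigma,s)$ outputs $2^s$ covers of $\sigma$, and no call of \textsc{Base} contributes to two of them. There is $\gamma=\gamma(m)\ge2$ such that its operations, including those of recursive calls, have total weight at most $\gamma2^s$. The operations in the span of one of its executions of $\textsc{Build}(j)$ have total weight at most $\gamma s2^j$.
\end{lemma}
\begin{proof}
We use induction on $d=\dim\sigma$. For $d=0$ there are no walls and no recursive calls.

Labels exist by Lemma~\ref{lem:covers}~iii). The union of two sets with different labels covers $\sigma_j$, so \eqref{eq:fence} holds for both kinds of pairs. Hence a cover of $\sigma_{j-1}$ together with $G_j$ covers $\sigma_j$. By induction, different fences come from disjoint sets of calls of \textsc{Base}. A fence is deleted as soon as it contributes to an output, and each direct call of \textsc{Base} serves one round. This proves the first claim.

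The span of $\textsc{Build}(j)$ contains $u\le s2^j$ rounds. Within the present call, executions of \textsc{Build} come in chains $p,p-1,\dots,1$, of weight less than $2^{p+1}$. The first chain in the span weighs less than $2^{j+1}$. Each later chain has one of two causes, which lies entirely within the span.
\begin{itemize}
\item All $2^{p-1}$ fences of $S_p$ were deleted. A round deletes at most $m+1$ fences, so these chains weigh at most $4(m+1)u$ in total.
\item Level $p$ reached the age of $s2^p$ rounds. These chains weigh at most $2u/s$ for each $p$, and at most $2u$ in total.
\end{itemize}
All chains together thus weigh at most $(4m+8)\max\{u,2^j\}$. The same count applies to the whole call, with $j=s$ and $u=2^s$.

Let $\gamma_{d-1}$ be the constant for smaller dimensions, with $\gamma_{-1}=0$. Including the recursive calls multiplies the weight of a \textsc{Build} by at most $1+q\gamma_{d-1}$. The direct calls of \textsc{Base} add $u$. Both bounds follow with $\gamma_d=1+(4m+8)(1+q\gamma_{d-1})$, and we take $\gamma=\gamma_m$.
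\end{proof}

The complete algorithm is as follows. Run $\textsc{Covers}(\RR^m,t)$ with
\[
t=\lceil\log_2(64mL)\rceil.
\]
If the exact cuts of some output cover $\RR^m$ by themselves, return the point given by Lemma~\ref{lem:covers}~ii). Otherwise start again from the roots, with new random choices.

\begin{theorem}
\label{th:time}
This algorithm returns an optimizer of \eqref{eq:problem} in expected time
\[
O_m\big(L\log^3(2L)\log(2M)\big),
\]
and hence in expected time $O_m(L\log^4(2L))$.
\end{theorem}
\begin{proof}
\emph{Success of a run.} Any returned point is optimal by Lemma~\ref{lem:covers}~ii). By Lemma~\ref{lem:mislead} and Markov's inequality, with probability at least $1/2$ fewer than $2^t$ calls of \textsc{Base} return a misleading cut. By Lemma~\ref{lem:weight}, some output then contains none. Its multipliers satisfy $\sum_j\alpha_j\ell_j(\lambda^\star)\ge0$. At $\lambda^\star$ its exact cuts are nonpositive and its other cuts are negative. So $\alpha$ is supported on the exact cuts, which therefore cover $\RR^m$. It remains to bound the expected time of one run.

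Let $Z$ be the number of sampled arcs, counted with repetition. There are at most $\gamma2^t$ calls of \textsc{Base}. Hence $Z=O_m(L^2)$ always, and Lemma~\ref{lem:sample} gives
\begin{equation}
\label{eq:Z}
\mathbb{E}Z=O_m(L\log(2M)).
\end{equation}

\emph{Data structures.} The known vertices of each subsystem are kept in a balanced search tree. The nested cells in use form a stack, and each has a list of the known vertices that cross it. Outside the inner work of \textsc{Base}, every push lowers the level or the dimension, so the stack has at most $t+m+1$ cells.

Each subsystem has a \emph{selected} arc or ray, which is active at some point of the top cell. If no known vertex of the subsystem crosses that cell, the selected arc is active on all of it. A balanced binary tree over the subsystems stores subtree sums of the affine maps $B_i\hat x_i(\cdot)$ and of the matrices $w_iw_i\tran$ of the selected arcs. Here $w_i=0$ for rays and resolved arcs. Its root supplies the data for Lemma~\ref{lem:covers}~i) and the exactness flag, and the tree supports the sampling of Lemma~\ref{lem:sample}. Changing one selection costs $O_m(t)$.

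To push a cell onto one whose list has length $k$, filter that list and select anew, at a point of the new cell, for every subsystem occurring in the old list. This costs $O_m((k+1)t)$. A pop needs no update. A split inserts one vertex into a search tree and into the relevant lists, and changes at most one selection. It costs $O_m(t)$.

The first stage of \textsc{Base} on a cell of dimension $d$ with $k$ crossing vertices takes time
\[
T_d(k)\le O_m(kt)+qT_{d-1}(\lfloor k/4\rfloor)+T_d(\lfloor k/4\rfloor)
\]
for $k\ge1$, with $T_d(0)=O_m(t)$. Nothing crosses a point, so induction on $d$ gives $T_d(k)=O_m((k+1)t)$. In the second stage, the stored cell of each of the at most $m+1$ cuts is pushed, sampled from and popped, before any split is made.

\emph{Total length of the lists.} Arrange the operations in a tree. The parent of an operation is the \textsc{Build} whose partition produced its cell. The operations of level $t$ in the outermost call get an artificial root of level $t+1$ as their parent. A child either has level one less than its parent, or has the same level and a cell of smaller dimension. The depth is therefore at most $t+m+1$. The subtree of a \textsc{Build} consists of the operations in its span. By Lemma~\ref{lem:weight}, the subtree of any node $A$ has weight at most $\gamma t2^{\lev A}$.

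Let $k(A)$ be the number of known vertices that cross the cell of $A$ when $A$ starts. Let $z(A)$ be the number of arcs sampled in its subtree. At the root put $k=0$ and $z=2M+Z$. A vertex that crosses the cell of a child $A'$ of $A$ was either known when $A$ made its partition or was found within the subtree of $A$. So
\[
k(A')\le k(A)/2+z(A).
\]
The tree distance from an ancestor $A$ to $A'$ is at least $\lev A-\lev A'$. Iterating gives
\[
k(A')\le2\sum_{A\text{ above }A'}2^{\lev A'-\lev A}z(A).
\]
Summing over $A'$, we obtain
\[
\sum_{A'}k(A')\le2\gamma t\sum_Az(A)\le2\gamma t(t+m+2)(2M+Z).
\]

\emph{Total time.} Apart from its descendants, an operation $A$ costs $O_m((2^{\lev A}+k(A)+z(A))t)$. Here the reductions and the bookkeeping of a round are charged to its call of \textsc{Base}. The sum over all operations is $O_m(t2^t+t^3(M+Z))$, and \eqref{eq:Z} gives the stated bound.

Finally, the vectors $x^j$ of at most $m+1$ exact cuts must be recovered. The arcs used by an exact cut are never split, so they are still active at every point of its stored cell. Finding them and evaluating their affine maps at the stored point $\lambda_0$ takes time $O_m(Mt)$.
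\end{proof}

\subsection{Deterministic variant and vector parameters}

When the $N_i$ are small compared with $M$, the logarithms of $M$ in Theorem~\ref{th:time} can outweigh the gain. This range is covered by parametric search \cite{NPT,CEHRW} combined with Cole's weighting technique \cite{Cole}.

Here $x_i$ may be a vector, $B_i$ a matrix, and $J_i$ any continuous convex function on a polytope. Suppose that subsystem $i$ has a \emph{response tree} of depth less than $D_i$. Its inner nodes test signs of affine functions of $\lambda$. Each leaf stores an affine map $x_i(\cdot)$, together with $B_ix_i(\cdot)$, such that $x_i(\lambda)$ minimizes $J_i(x_i)-\lambda\tran B_ix_i$ for every $\lambda$ that reaches the leaf.

\begin{proposition}
\label{pr:det}
Given response trees, a feasible coordination problem can be solved deterministically in time $O_m(\sum_i(D_i^{m+1}+\dim x_i))$. In particular, \eqref{eq:problem} can be solved without preprocessing in time
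\[
O_m\Big(\textstyle\sum_i\log^{m+1}(2N_i)\Big),
\]
which is $O_m(M\log^{m+1}(2n/M))$.
\end{proposition}
\begin{proof}
We show by induction on $d$ that a cell of dimension $d$ can be covered by true cuts in time $O_m(1+\sum_iD_i^{d+1})$. The sum runs over the subsystems that have not yet reached a leaf. The maps $B_ix_i(\cdot)$ of the others are kept as a single sum.

Proceed in rounds $r=0,1,\dots$. Advance each subsystem in its tree while the test has constant sign on the current cell. If all subsystems reach leaves, which always happens for $d=0$, apply Lemma~\ref{lem:covers}~i). Otherwise each unfinished subsystem has a test hyperplane that crosses the cell. Give it the weight $D_i^d2^{-s_i}$, where $s_i<D_i$ counts its steps in this call. Partition the cell by the weighted form of Lemma~\ref{lem:cutting}. Cover the walls recursively, using copies of the unfinished subsystems' positions, and move to a chamber given by Lemma~\ref{lem:covers}~iii). At the end, combine and reduce the covers in reverse order.

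In each round, subsystems carrying at least half of the weight become able to advance. The weight in round $r$ is therefore at most $(3/4)^r\sum_iD_i^d$. By induction, apart from the steps in the trees, round $r$ costs $O_m(1)$ times
\[
\sum_{i\text{ unfinished}}D_i^d\le\Big(\frac{3\cdot2^{1/3}}4\Big)^r\sum_iD_i^d+\sum_{D_i>r/3}D_i^d.
\]
As $3\cdot2^{1/3}<4$, the sum over $r$ is $O(\sum_iD_i^{d+1})$. The steps add $O_m(\sum_iD_i)$.

For the cell $\RR^m$, finish by Lemma~\ref{lem:covers}~ii). Each $x^j$ is recovered by descending the trees at a point of the cell of its cut and evaluating the leaf maps at $\lambda^j$.

In the scalar case, binary search among the ordinates of the vertices is a response tree with $D_i=O(\log(2N_i))$. Each of its nodes is available through $O(1)$ queries. The last estimate follows from $\log(2N_i)\le\log(2n/M)+\log(1+N_iM/n)$ and $\log^{m+1}(1+z)=O_m(z)$ for $z\ge0$.
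\end{proof}

\section{Illustrative Example}
\label{sec:example}

The following dispatch problem shows that the dependence on $L$ cannot be improved. Let $M\ge2$ and $N_1,\dots,N_M$ be arbitrary, numbered so that $N_M$ is smallest. Subsystems $1,\dots,M-1$ are generators. Subsystem $M$ is a grid connection that absorbs their output at no cost, so $J_M=0$ on $[-n,0]$, divided into $N_M$ equal pieces. The only coupling constraint is the power balance $\sum_ix_i=0$. It may be repeated to obtain any $m$.

Generator $i$ has the range $[0,N_i]$ and a preferred output $z_i$, which is an integer with $b_i=\lfloor\log_2(N_i+1)\rfloor$ binary digits, leading zeros allowed. Let $H_{i,j}$ be the convex hull of the integers in $[0,2^{b_i}-1]$ that share the first $j$ digits with $z_i$. The cost $J_i$ interpolates linearly the values
\begin{equation}
\label{eq:hard}
J_i(r)=\max_{1\le j\le b_i}N_i^{-j}\,\mathrm{dist}(r,H_{i,j}),\quad r=0,\dots,N_i.
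\end{equation}
This is a discrete form of the usual nested-interval construction for lower bounds in convex optimization. The function $J_i$ is convex, is given by $N_i$ pieces, and has the unique minimizer $z_i$. The unique optimizer of \eqref{eq:problem} therefore has $x_i^\star=z_i$ for $i<M$.

\begin{theorem}
\label{th:lower}
For all $m\ge1$, $M\ge2$ and $N_1,\dots,N_M$, every randomized algorithm that always returns an optimizer of \eqref{eq:problem} makes at least $L/16$ queries in expectation on some instance.
\end{theorem}
\begin{proof}
Choose all digits independently and uniformly. If an integer $r$ lies outside $H_{i,j}$, the $j$-th term of \eqref{eq:hard} is at least $N_i^{-j}$, and no later term is larger. So $J_i(r)$ can be evaluated by uncovering the digits of $z_i$ in order, until $r\notin H_{i,j}$ or $j=b_i$. Each newly uncovered digit ends this process with probability at least $1/2$. A query needs two evaluations, so it uncovers at most four new digits in conditional expectation.

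The algorithm cannot stop while a digit is still covered, since both values of that digit are consistent with all answers. Its expected number of queries is thus at least $\frac14\sum_{i<M}b_i$. Finally, $b_i\ge\frac12\lceil\log_2(N_i+1)\rceil$, and subsystem $M$ accounts for at most half of $L$. Hence $\sum_{i<M}b_i\ge L/4$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a fixed number of coupling constraints, exact coordination requires reading $\Theta(\sum_i\log(N_i+1))$ pieces. Up to a constant factor, this is what the subsystems would need to minimize their own costs by binary search with no coupling at all. The computation time can be brought within four logarithmic factors of the same quantity, in place of the time $O(\sum_iN_i)$ of \cite{NSB,MT}.

The query bound and the time bound are attained by different algorithms. The constants in the time bounds grow quickly with $m$, and no numerical tests were made. It remains open whether time $O_m(L)$ is possible, and whether the factor $m$ in Theorem~\ref{th:queries} is necessary.

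\section*{Appendix}

The first lemma is the standard cutting lemma of computational geometry, in a form that allows degenerate and unbounded cells. The second is a substitute for \eqref{eq:pi} that can be maintained cheaply when the vectors change.

\begin{lemma}
\label{lem:cutting}
There is $q=q(m)$ with the following property. Given a cell $\sigma$ and a multiset of $k$ hyperplanes crossing it, one can divide $\sigma$ deterministically, in time $O_m(k+1)$, into at most $q$ cells that are each crossed by at most $k/4$ of them. If the hyperplanes have positive weights, one can instead require that each cell is crossed by at most half of the total weight.
\end{lemma}
\begin{proof}
We use the following result, see \cite{CM}. Consider a range space on $k$ elements with bounded VC dimension, whose restrictions to subsets can be listed in polynomial time. Then one can compute deterministically, in time $O(k)$, a set of constant size that meets every range with more than $k/4$ elements.

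Take as a range the set of hyperplanes that cross a cell. Crossing is a Boolean combination of $O_m(1)$ linear inequalities in the coefficients of the hyperplane, so the result applies. Divide $\sigma$ into the relatively open faces of the arrangement formed by the selected hyperplanes and the coordinate hyperplanes. For each face $P$, the closed cone over $P\times\{1\}$ is pointed and has complexity $O_m(1)$. Triangulate it. The relatively open simplicial cones in its relative interior, cut at height one, divide $P$ into $O_m(1)$ cells. No selected hyperplane crosses these cells, which proves the first claim.

For weights $v_i$ with sum $v$, take $\lceil kv_i/v\rceil$ copies of hyperplane $i$. There are at most $2k$ copies, and at most $k/2$ of them cross any resulting cell. The crossing weight is therefore at most $v/2$.
\end{proof}

\begin{lemma}
\label{lem:sample}
Let a nonempty family of at most $M$ nonzero vectors $w_i\in\RR^m$ be given. Remove vectors one at a time, choosing $w_i$ with probability $w_i\tran Q^+w_i/\rank Q$. Here $Q=\sum_jw_jw_j\tran$ is summed over the remaining vectors, and $Q^+$ is its pseudoinverse. After the $r$-th removal, continue with probability $r/(r+1)$ if any vector remains.

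The removed vectors form a nonempty sample of expected size at most $1+\ln M$. For every $\delta$ with $\sum_j|w_j\tran\delta|>0$,
\[
\Pr(w_i\text{ is sampled})\ge\frac{|w_i\tran\delta|}{4m\sum_j|w_j\tran\delta|}.
\]
Given a balanced tree of subtree sums of the matrices $w_iw_i\tran$, each removal, and its later reversal, takes time $O_m(\log(2M))$.
\end{lemma}
\begin{proof}
The probabilities sum to one, because $\mathrm{tr}(Q^+Q)=\rank Q$. A vector is drawn by descending the tree, choosing a child with stored sum $Q'$ with probability proportional to $\mathrm{tr}(Q^+Q')$. This gives the time bound.

We may first generate a complete removal order and then, independently, the stopping time. Position $r$ is reached with probability $1/r$, which gives the bound on the size. If $R$ is the position of $w_i$, then $w_i$ is sampled with probability $\mathbb{E}[1/R]\ge1/\mathbb{E}R$.

Scale $\delta$ so that the numbers $a_j=|w_j\tran\delta|$ sum to one, and assume $a_i>0$. It suffices to show that $\mathbb{E}R\le4m/a_i$. By the Cauchy--Schwarz inequality, $a_j^2\le(w_j\tran Q^+w_j)(\delta\tran Q\delta)$ for each remaining $j$. So $j$ is chosen with probability at least $a_j^2/(m\,\delta\tran Q\delta)$.

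Call $j$ \emph{large} if $a_j\ge a_i$. There are at most $1/a_i$ large indices, and the others satisfy $\sum a_j^2\le a_i$. Consider a step at which $w_i$ is still present, and let $S$ be the sum of $a_j^2$ over the remaining large indices. Then $\delta\tran Q\delta\le S+a_i$.

If $S\ge a_i$, the step removes a large index with probability at least $1/(2m)$. The expected number of such steps is therefore at most $2m/a_i$. If $S<a_i$, the step removes $w_i$ with probability at least $a_i/(2m)$, so the expected number of these steps is also at most $2m/a_i$. Together they give $\mathbb{E}R\le4m/a_i$.
\end{proof}

\end{document}
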